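\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{^{\mathrm t}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}

\title{Cluster-Adaptive Network A/B Testing without a Response Model:\\
Normal Approximation, Efficiency and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster-adaptive randomization (CAR) assigns the clusters of a network sequentially, with a biased coin that favors covariate balance. Its existing theory rests on a model for the responses. We determine the randomization distribution when the network and the potential outcomes are fixed. We assume that clusters are processed in random order, and that the covariates are bounded, of fixed dimension, independent or deterministic and discrete, and satisfy an irreducibility condition. For estimators that are sums of local terms, we prove a Berry--Esseen bound that holds simultaneously for all networks and outcomes. It gives asymptotic normality when no cluster dominates and the variance is nondegenerate. CAR changes the variance of the linear part of the estimator, through a matrix determined by the covariates, and leaves the variance due to interactions between clusters unchanged. With one covariate, pairwise CAR acts as a regression in which ranks serve as the instrument, and it can be arbitrarily less efficient than independent assignment. We give a correction that removes such losses asymptotically, together with valid confidence intervals. Irreducibility cannot be dropped: a small change in the covariates of one cluster can destroy consistency. The normal approximation also covers Pocock--Simon minimization with squared imbalances.
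\end{abstract}

\section{Introduction}

An A/B test is meant to predict what happens if a feature is launched to everybody. For $N$ users, the average treatment effect (ATE) of a launch is
\begin{equation}
\tau=\frac1N\sum_{i=1}^N\,(y_i^+-y_i^-),
\end{equation}
where $y_i^+$ and $y_i^-$ are the responses of user $i$ when all users receive A and when all receive B. If users influence their neighbors, these responses are observed only for \emph{uncontaminated} users, whose neighbors all share their treatment. The usual remedy is to divide the network into $m$ clusters and toss an independent fair coin for each cluster \cite{ugander}. Following \cite{zhou}, we call this complete randomization on clusters (CRC).

Clusters differ widely, and CRC leaves these differences to chance. Zhou, Liu, Li and Hu \cite{zhou} proposed cluster-adaptive randomization (CAR), which applies the pairwise Mahalanobis biased coin of \cite{qin} to cluster covariates. They combined it with a cluster-adjusted estimator (CAE) based on the uncontaminated users. Under a linear response model with independent errors, they bounded the percent reduction in variance (PRIV) from below, asymptotically by a squared multiple correlation. They also anticipated tests of correct size and shorter confidence intervals. The journal version \cite{liu} obtains asymptotic normality of CAE, again under a model for the responses.

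Such a model is hard to defend on a network, where responses depend on a user's position and neighbors resemble each other. One would prefer to hold the network and all potential outcomes fixed, and to rely on the randomization alone. Two lines of work come close to this. The first proves limit theorems under interference when assignments are independent or locally dependent \cite{aronow,leung}, or stratified \cite{he}. Recently, the design-based theory of rerandomization \cite{liding,lu} has also been extended to interference \cite{yuan,zhangwei}. The second line studies sequential balancing rules \cite{efron,pocock,huhu,bugni,ma,zhanglx} for independent, identically distributed units that do not interact. It is known there that the variance of an omitted covariate may lack a closed form and may be inflated; see \cite{ma,zhanglx}.

These methods do not combine directly. Under CAR, each assignment depends on all earlier ones. Once the network is fixed, the clusters are drawn without replacement from a finite list, so the ergodic Markov chain of the second line is no longer available. Replacing the list by its limiting distribution costs an error of order $m^{-1/2}$ per step, and these errors can add up to the order of a standard error. To our knowledge, no limit theorem conditional on continuous covariates was known for this procedure even without interference.

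In this paper, we obtain the randomization distribution for clusters processed in random order, under Assumption~\ref{as} on the covariates. Let $g$ be the vector of linear coefficients of an estimator, viewed as a function of the cluster assignments. Let $\Omega$ be the covariance matrix of the assignments under CAR. For sums of local terms in which no cluster dominates and the variance is nondegenerate, the estimator is asymptotically normal with variance
\begin{equation}\label{main}
\sigma^2=\underbrace{\var_{CRC}(\hat\tau)-\|g\|^2}_{\text{interactions between clusters}}\;+\;g\tr\Omega g .
\end{equation}
This formula identifies the most that CAR can gain on a given network, shows when it loses, and leads to a correction and to confidence intervals. The main step of the proof shows that the error of order $m^{-1/2}$ cancels. The conditional bias of a future assignment is a $U$-statistic in the unassigned clusters, and the symmetry between A and B makes this $U$-statistic nearly degenerate.

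Section~\ref{sec2} describes the procedure and states the results. Section~\ref{sec3} works out three hypothetical networks, and Section~\ref{sec4} concludes. The proofs are in the appendix.

\section{Inference for Cluster-Adaptive Network A/B Testing}\label{sec2}

Let $m$ be even. Cluster $j$ has covariates $X_j\in\R^p$, and $T_j=1$ or $-1$ according as it receives A or B. We write $\E_0$ and $\var_0$ for moments under CRC. The symbols $\Pp$ and $\E$ refer to CAR with the covariates, network and outcomes held fixed. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\subsection{Cluster-Adaptive Randomization (CAR)}

\begin{procedure}\label{proc}
Fix $q\in(1/2,1)$ and a positive definite matrix $A$. Place the clusters in slots $1,\dots,m$ in uniformly random order, and set $\eta=0$. For each consecutive pair $(j,j')$ in turn, put $D=X_j-X_{j'}$ and draw a sign $\varepsilon$ with
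\[
\Pp(\varepsilon=1\mid\text{past},D)=\tfrac12-(q-\tfrac12)\sgn(\eta\tr AD).
\]
Set $(T_j,T_{j'})=(\varepsilon,-\varepsilon)$ and replace $\eta$ by $\eta+\varepsilon D$.
\end{procedure}

When $A$ is the inverse sample covariance matrix, this is the procedure of \cite{zhou}, run in random order. Some condition on the order is needed, since a user who touches both clusters of a pair is always contaminated.

Unless stated otherwise, our results also cover the \emph{single} version, which takes one cluster at a time, with $D=X_j$ and $T_j=\varepsilon$. This is the biased coin of \cite{ma}. With indicator covariates, written in coordinates of their span, it gives Pocock--Simon minimization with squared imbalances \cite{pocock} and the procedure of \cite{huhu}.

Over two slots, $\eta$ changes by $\pm(x-x')$ in the pairwise version and by $\pm x\pm x'$ in the single version. We call this the \emph{increment}.

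\begin{assumption}\label{as}
\begin{enumerate}
\item[(a)] The $X_j$ are independent. Each has one of finitely many fixed laws of bounded support, and point masses are allowed. The frequencies of these laws converge, so the average law $\bar P$ tends to a mixture $P$.
\item[(b)] Let $\mathcal X$ be the union of the supports, and let $\G$ be the closed group generated by the increments with $x,x'\in\mathcal X$. Let $\nu$ be the law of the increment for independent $x,x'\sim P$ and fair signs. The support of $\nu$ spans $\R^p$ and generates a dense subgroup of $\G$. Some convolution power of $\nu$ is not singular with respect to Haar measure on $\G$.
\item[(c)] The matrix $A$ may depend on all the covariates, and its eigenvalues lie in a fixed compact subset of $(0,\infty)$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) hold for bounded i.i.d.\ covariates with a density. They also hold for deterministic bounded integer covariates, such as counts computed from the network, if the empirical law converges to a law whose differences generate $\mathbb Z^p$. For indicator covariates, it suffices that every stratum has a positive limiting frequency. In the pairwise version, the inverse sample covariance matrix satisfies (c) except with exponentially small probability.

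\subsection{Estimators}

We call a statistic a \emph{local sum} if it is written as
\[
F(T)=\sum_i f_i(T),\qquad |f_i|\le b_i,
\]
where $f_i$ depends only on the assignments in a nonempty set $S_i$ of clusters. Define
\begin{equation}
a_j=\sum_{i:\,j\in S_i}|S_i|\,b_i,\qquad s^2=\sum_{j=1}^m a_j^2,\qquad \delta=\max_j a_j/s .
\end{equation}
Here $a_j$ bounds the influence of cluster $j$, and $\delta\to0$ says that no cluster dominates. For a linear statistic this is the usual Lindeberg-type condition. We also put
\[
\theta=\E_0F,\qquad V_0=\var_0F,\qquad g_j=\E_0[T_jF].
\]

For the two main examples, let $S_i$ be the set of clusters that contain user $i$ or one of its neighbors. Let the response $Y_i\in[-1,1]$ be an arbitrary function of the assignments in $S_i$.

\emph{The Horvitz--Thompson estimator.} Put $W_i^\pm=\prod_{j\in S_i}(1\pm T_j)$ and $f_i=(W_i^+-W_i^-)Y_i/N$, with $b_i=2^{|S_i|}/N$. Then $\theta=\tau$. If the $|S_i|$ are bounded, $a_j$ is of the order of the fraction of users who touch cluster $j$. Neither the size of a cluster nor its number of adjacent clusters needs to be bounded.

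\emph{The cluster-adjusted estimator.} Let $\bar Y_j$ be the mean response of the uncontaminated users in cluster $j$, or zero if there are none. Under pairwise CAR, the CAE of \cite{zhou} equals $\sum_j f_j$ with $f_j=2T_j\bar Y_j/m$. This term depends on cluster $j$ and its adjacent clusters. If their number is bounded, then $s$ and $\delta$ are of order $m^{-1/2}$. Suppose that every cluster has a user with no outside neighbor, and that $y_i^+-y_i^-=\tau$ for all $i$. Then $f_j-\tau/m$ is odd in $T$, so $\E_0f_j=\tau/m$ and $\theta=\tau$, whatever the baseline responses are.

\subsection{Theoretical Properties}

Throughout, Assumption~\ref{as} holds and $m$ is large. The constants $c,C>0$ depend only on $q$ and on the fixed objects in that assumption. The appendix constructs a set of \emph{typical} covariate arrays, of probability at least $1-m^{-9}$. In particular, a deterministic array is typical. All results hold for every typical array, simultaneously for all admissible $A$ and all local sums. The network and the outcomes may therefore depend on the covariates in any way.

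By symmetry, $\E T=0$. We first describe $\Omega=\E[TT\tr]$.

\begin{theorem}[Covariance of the assignments]\label{th1}
There is a symmetric matrix $K$, with entries bounded by $C$, such that
\[
\|\Omega-I-K/m\|\le Cm^{-c}.
\]
In particular, $\|\Omega\|\le C$.
\end{theorem}

The matrix $\Omega$ can be computed to any accuracy by rerunning Procedure~\ref{proc}. This requires neither the edges of the network nor any response. Our main result says that $\Omega$ is all one needs to know about the design.

\begin{theorem}[Normal approximation under interference]\label{th2}
Let $F$ be a local sum, and let $\sigma^2=V_0+g\tr(\Omega-I)g$. If $\sigma>0$, then
\[
\sup_{x\in\R}\left|\Pp\left(\frac{F(T)-\theta}{\sigma}\le x\right)-\Phi(x)\right|\le C\,\frac{s}{\sigma}\,\delta^{c}.
\]
\end{theorem}

Normality follows if $\delta\to0$ and $\sigma/s$ stays away from zero. The bound also allows growing neighborhoods. For CAE with $\sigma\ge cm^{-1/2}$, for instance, each cluster may be adjacent to a small power of $m$ other clusters.

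We measure efficiency by $PRIV=1-\sigma^2/V_0$, which compares the same statistic $F$ under the two designs.

\begin{corollary}[Reduction in variance]\label{cor}
If $g\ne0$, then
\[
PRIV=\frac{\|g\|^2}{V_0}\left(1-\frac{g\tr\Omega g}{\|g\|^2}\right),
\qquad 1-\|\Omega\|\le PRIV\le\frac{\|g\|^2}{V_0}.
\]
The lower bound is attained by a linear statistic. The upper bound is attained, up to $Cm^{-c}$, when $g_j=\beta\tr X_j$ for some $\beta$.
\end{corollary}

Thus interference dilutes both gains and losses by the factor $\|g\|^2/V_0$. It also changes what should be balanced. For the Horvitz--Thompson estimator,
\[
g_j=\frac1N\sum_{i:\,j\in S_i}(y_i^++y_i^-),
\]
so the covariates should describe all users who touch the cluster, including those outside it.

With one covariate, $\Omega$ has a closed form. Let $x_j=X_j-\bar X$, and let $\rho_j=m^{-1}\sum_i\sgn(X_j-X_i)$ be the centered rank of $X_j$.

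\begin{theorem}[One covariate]\label{th3}
For pairwise CAR with $p=1$, define
\[
\Psi g=g-\bar g\mathbf 1-\frac{\rho\tr g}{\rho\tr x}\,x .
\]
Then $\|\Omega-\Psi\tr\Psi\|\le Cm^{-c}$. Consequently, $\|\Omega\|=\corr(x,\rho)^{-2}+O(m^{-c})$.
\end{theorem}

The vector $\Psi g$ is the residual from regressing $g$ on $X$ with the rank as instrument, which is known as Gini regression \cite{olkin}. This holds for every $q\in(1/2,1)$. Unlike a least squares residual, $\Psi g$ can be longer than $g$.

We now turn to inference, assuming that each $f_i(T)$ is observed. Estimate $g$ by
\[
\hat g_j=T_j\sum_{i:\,j\in S_i}f_i(T).
\]
Let $\Pi$ be the projection onto the eigenvectors of $\Omega$ with eigenvalue above $1+1/\log m$. These are the directions in which CAR does harm. Define
\[
\tilde F=F-\hat g\tr\Pi T,\qquad \tilde\Omega=\Omega(I-\Pi),\qquad
\tilde\sigma^2=V_0+g\tr(\tilde\Omega-I)g .
\]
Write $i\sim i'$ if $S_i\cap S_{i'}\ne\emptyset$. We call $\hat V=\sum_{i\sim i'}v_{ii'}(T)$ a \emph{CRC variance estimator} if $\E_0\hat V\ge V_0$, and each $v_{ii'}$ depends only on the assignments in $S_i\cup S_{i'}$ and is bounded by a fixed multiple of $b_ib_{i'}$.

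\begin{theorem}[Inference without loss of efficiency]\label{th4}
We always have
\[
\tilde\sigma^2\le\min\{\sigma^2,\ (1+1/\log m)V_0\}.
\]
Suppose that $\delta\to0$ and $\liminf\tilde\sigma/s>0$. Then $(\tilde F-\theta)/\tilde\sigma$ converges in law to $N(0,1)$. For any CRC variance estimator, the interval
\[
\tilde F\ \pm\ z_{1-\alpha/2}\,\big\{\hat V+\hat g\tr(\tilde\Omega-I)\hat g\big\}_+^{1/2}
\]
covers $\theta$ with asymptotic probability at least $1-\alpha$. The coverage tends to $1-\alpha$ if $\E_0\hat V=V_0$. The normality and coverage statements also hold with $(F,\Omega,\sigma)$ in place of $(\tilde F,\tilde\Omega,\tilde\sigma)$.
\end{theorem}

The effect of the design on the variance is estimated consistently, so CAR adds no conservativeness to $\hat V$. For the Horvitz--Thompson estimator, one may use the estimator of Aronow and Samii \cite{aronow}:
\[
N^2v_{ii'}=(1-2^{-|S_i\cap S_{i'}|})(W_i^+W_{i'}^++W_i^-W_{i'}^-)Y_iY_{i'}+(W_i^++W_i^-)Y_i^2 .
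\]
It satisfies $N^2(\E_0\hat V-V_0)=\sum_{i\sim i'}(y_i^+-y_{i'}^-)^2\ge0$. For CAE, in the constant-effect setting above, take $v_{jj'}=(f_j-\tau_0/m)(f_{j'}-\tau_0/m)$. This is unbiased under the hypothesis $\tau=\tau_0$, so it gives a test of asymptotically exact size for arbitrary bounded baseline responses.

\section{Three Hypothetical Networks}\label{sec3}

\textbf{A network on which balance cannot help much.} Let the network consist of disjoint cliques of $d$ users, and let each user form a cluster. Suppose that $y_i^+=y_i^-$. Each clique $S$ contributes to the Horvitz--Thompson estimator a multiple of
\[
\prod_{j\in S}(1+T_j)-\prod_{j\in S}(1-T_j)=2\sum_{R\subseteq S,\ |R|\text{ odd}}\ \prod_{j\in R}T_j .
\]
Hence $\|g\|^2/V_0=d/2^{d-1}$. For $d=10$, Corollary~\ref{cor} bounds the PRIV by $2\%$, even if the covariates predict the responses perfectly.

\medskip\noindent
\textbf{A network on which balance hurts.} Suppose there are no edges between clusters. Let one covariate take the values $0,1,L$ with frequencies $1/2$, $1/2-1/L$ and $1/L$, for a large integer $L$. Then $\|x\|^2/m$ is of order $L$, while $\|\rho\|^2/m$ and $\rho\tr x/m$ are of order one. So $R^2=\corr(x,\rho)^2$ is of order $1/L$. Let every user in cluster $j$ have the response $\rho_j$, which is an increasing function of the covariate. For CAE, Theorem~\ref{th3} gives
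\[
PRIV=2-1/R^2+o(1).
\]
This is arbitrarily negative for large $L$. The lower bound $R^2$ of \cite{zhou} therefore does not extend beyond its linear model.

\medskip\noindent
\textbf{A network on which one cluster destroys consistency.} Again there are no edges between clusters. Let $v_1,v_2,v_3\in\R^2$ be unit vectors with sum zero. Each is the covariate of a fraction $\epsilon+o(1)$ of the clusters, and the other clusters have covariate $0$. Under either treatment, the responses are $1$ in the former clusters and $0$ in the latter. Assumption~\ref{as} holds, and Theorem~\ref{th1} shows that CAE estimates $\tau=0$ at the rate $m^{-1/2}$.

\begin{proposition}\label{prop}
Let $\epsilon$ and $1-q$ be sufficiently small positive constants, and fix any $t_*\in(0,1/10]$. Move the covariate of a single cluster from $0$ to $t_*v_1$. Then CAE is inconsistent under pairwise CAR with the Mahalanobis metric.
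\end{proposition}

The modified array violates only the generation condition in Assumption~\ref{as}(b). The assignment of the exceptional cluster breaks the symmetry between A and B, and the procedure never forgets it.

\section{Conclusion}\label{sec4}

For random processing order and covariates satisfying Assumption~\ref{as}, cluster-adaptive network A/B testing supports inference without a response model. Formula \eqref{main} separates the role of the network from that of the design. The gain found in \cite{zhou} is not automatic outside the linear model, but a correction computed from the design rules out an asymptotic loss.

The results have limits. The exponent in Theorem~\ref{th2} is small, and the bound is not a guide to sample size. We do not treat unbounded covariates, a growing number of covariates, or continuous covariates that are dependent across clusters. Proposition~\ref{prop} shows that no such theorem holds for all bounded arrays.

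\appendix
\section{Proof of the Main Results}

Let $J_t$ be the cluster in slot $t$. Let $R_t$ be the set of the $r=m-t$ clusters in later slots, and let $\eta_t$ be the imbalance after slot $t$. For even $t$, let $\F_t$ record the clusters and assignments in the first $t$ slots. We use three scales:
\[
k=2\lceil m^{1/160}\rceil,\qquad \ell=k^4,\qquad r_0=m^{1/3}.
\]
Thus $\ell^4=O(m^{1/10})$ and $\ell^4/\sqrt{r_0}=O(m^{-1/15})$. For a random variable, $\|\cdot\|_\omega$ is the $L^\omega$ norm.

\subsection{Proof of Theorem \ref{th1}}

The proof has three steps. We first study an ideal process with independent covariates. We then transfer its properties to the finite list of clusters. Finally, we approximate a local sum by a martingale.

An \emph{ideal run} applies the assignment rule from a starting point $\eta\in\G$ to independent covariates with a common law $Q$. Here $Q$ is any mixture of the laws in Assumption~\ref{as} with $Q\ge P/2$. We may \emph{pin} a slot, which means fixing its covariate at a point of $\mathcal X$. The sign given to slot $h$ is denoted by $\zeta_h$. For every fixed sequence of covariates, negating the starting point negates all the signs in law.

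\begin{lemma}\label{mix}
There are $\lambda>0$ and $\kappa<1$ such that the following holds with $L(\eta)=\exp\{\lambda(\eta\tr A\eta)^{1/2}\}$, uniformly in $Q$ and $A$. The imbalance of an unpinned ideal run, observed at even times, has a symmetric stationary law $\pi$ with $\pi(L)\le C$. After an even number $h$ of slots, the mean of $L$ is at most $CL(\eta)$, and the law of the imbalance is within $CL(\eta)\kappa^h$ of $\pi$ in total variation.
\end{lemma}

\begin{proof}
The drift argument follows \cite{qin,ma}. Write $|\cdot|_A$ for the norm defined by $A$. For $\eta\neq0$,
\[
|\eta+\varepsilon D|_A\le|\eta|_A+\frac{\varepsilon\,\eta\tr AD}{|\eta|_A}+\frac{|D|_A^2}{2|\eta|_A}.
\]
Suppose that $D$ is bounded and its second moment matrix is at least $cI$. Then the middle term has mean at most a negative constant. Since the jumps are bounded, a Taylor expansion gives, for small $\lambda$,
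\begin{equation}\label{drift}
E\,L(\eta+\varepsilon D)\le(1-c)L(\eta)+C .
\end{equation}

Next, some power of the symmetric law $\nu$ dominates a nonzero bounded density on $\G$, and also its reflection. The convolution of these two is continuous and positive at $0$. So some power of $\nu$ dominates a multiple of Haar measure on an open neighborhood $O$ of $0$.

The support of $\nu$ contains $0$. Hence the supports of its powers increase, and their union is dense in $\G$. Given a compact subset of $\G$, there is therefore an $n$ for which $y\mapsto\nu^{*n}(y-O)$ is positive on that set. By lower semicontinuity it is bounded below there. It follows that some power of $\nu$ dominates a multiple of Haar measure on the given set.

Each sign has probability at least $1-q$, and $Q\ge P/2$. So the two-slot transition kernel dominates a constant multiple of the random walk kernel with step law $\nu$. For each sublevel set of $L$, some power of the transition kernel thus dominates a fixed nonzero measure, uniformly over starting points in that set.

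By Harris' theorem \cite{hairer}, the drift \eqref{drift} and such a minorization on a sufficiently large sublevel set give a unique stationary law and the stated convergence. The constants depend only on those of the drift and minorization. Uniqueness implies symmetry, and \eqref{drift} gives the moment bounds.
\end{proof}

Start an ideal run with $Q=\bar P$ from $\pi$, and pin slots $h<h'$ at $x$ and $x'$. Let $\gamma_{h,h'}(x,x')$ be the mean of $\zeta_h\zeta_{h'}$. It is unchanged when both slots are shifted by two. Condition on the run through the pair containing $h$, and apply Lemma~\ref{mix} to the unpinned pairs that follow. The mean of $\zeta_{h'}$ is an odd function of the imbalance before its pair, so $|\gamma_{h,h'}|\le C\kappa^{h'-h}$. Hence the kernel
\begin{equation}\label{kernel}
K(x,x')=\frac12\sum_{h=1}^2\sum_{h'>h}\{\gamma_{h,h'}(x,x')+\gamma_{h,h'}(x',x)\}
\end{equation}
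is bounded. The matrix $K$ has entries $K(X_i,X_j)$ for $i\ne j$, and zero diagonal.

The next lemma is the key step. Its first bound has $r$, rather than $\sqrt r$, in the denominator.

\begin{lemma}\label{forget}
There is a set of covariate arrays, of probability at least $1-m^{-10}$, on which the following holds for every admissible $A$. With $\Pp$-probability at least $1-m^{-9}$, for all even $t$ with $r=m-t\ge r_0$, we have $\|\eta_t\|\le\log^2m$ and
\begin{align}
\big|\E[T_j\mid\F_t,\ J_{t+h}=j]\big|&\le\ell^4/r,\label{one}\\
\big|\E[T_iT_j\mid\F_t,\ J_{t+h}=i,\ J_{t+h'}=j]-\gamma_{h,h'}(X_i,X_j)\big|&\le\ell^2/\sqrt r.\label{two}
\end{align}
Here $i\ne j$ range over $R_t$, and $h,h'$ range over $(k,\ell]$, with $h<h'$ in \eqref{two}.
\end{lemma}

\begin{proof}
\emph{Step 1: $U$-statistics.} Run the rule for $\ell$ slots on given covariates, with an admissible $A$ and a starting point $\eta\in\G$ satisfying $\|\eta\|\le\log^2m$. Averaging over the coins gives the following three classes of functions of the unpinned covariates:
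\begin{itemize}
\item $\mathcal H_1$: the mean of $\zeta_h$, where $h>k$ is pinned;
\item $\mathcal H_1^+$: the same, with one further slot pinned;
\item $\mathcal H_2$: the mean of $\zeta_h\zeta_{h'}$, where $h'>h>k$ are both pinned.
\end{itemize}
Each class ranges over $\eta$, $A$, the slots and the pinned values. In general, $\mathcal H^+$ denotes the class obtained from $\mathcal H$ by pinning one more slot. For a set $R$ of $r\ge r_0$ clusters, let $U_RH$ be the average of $H$ over all ways of filling the unpinned slots with distinct members of $R$. Deleting one member of $R$ changes $U_RH$ by at most $2\ell/r$.

In Steps 2 and 3, the set $R$ is fixed and $E$ denotes expectation over the covariates. We assume that the frequencies of the laws in $R$ are within $\log m/\sqrt r$ of their frequencies in the whole population. The average law $Q_R$ then satisfies $Q_R\ge P/2$.

\emph{Step 2: means.} Sampling indices with and without replacement can be coupled. So $EU_RH$ is within $C\ell^2/r$ of the mean of $H$ in an ideal run with law $Q_R$.

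Let $H$ belong to $\mathcal H_1$ or $\mathcal H_1^+$. At most one of the first $k$ slots is pinned, so they contain a stretch of unpinned pairs covering at least $k/3$ slots. A pinned pair multiplies $L$ by at most $C$. By Lemma~\ref{mix}, the law of the imbalance after the stretch is within $CL(\eta)\kappa^{k/3}\le1/m$ of a symmetric law. Given the later covariates, the mean of $\zeta_h$ is odd in this imbalance. Hence
\begin{equation}\label{mean1}
|EU_RH|\le C\ell^2/r\qquad(H\in\mathcal H_1\cup\mathcal H_1^+).
\end{equation}
For $H\in\mathcal H_2$ with pinned values $x,x'$, replace $Q_R$ by $\bar P$ and apply Lemma~\ref{mix} to the first $k$ slots. This gives
\begin{equation}\label{mean2}
|EU_RH-\gamma_{h,h'}(x,x')|\le C\ell\log m/\sqrt r .
\end{equation}

\emph{Step 3: fluctuations.} Faster rates for degenerate $U$-processes are classical \cite{nolan}. Because our order $\ell$ grows, we give a direct argument. Let $\omega=C_1\ell\log m$ for a large constant $C_1$, and put $\alpha_r=\ell\sqrt{\omega/r}$. We claim that each of the three classes satisfies
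\begin{equation}\label{sym}
\Big\|\sup_{\mathcal H}|U_RH-EU_RH|\Big\|_\omega\le C\alpha_r\Big(\Big\|\sup_{\mathcal H^+}|U_RH|\Big\|_\omega+\frac\ell r\Big).
\end{equation}

Let $X'$ be an independent copy of the covariates. For $e\in\{\pm1\}^R$, let $X^e$ use $X_j$ when $e_j=1$ and $X_j'$ otherwise. Put
\[
\phi_H(e)=U_RH(X^e)-U_RH(X^{-e}).
\]
By Jensen's inequality, the left side of \eqref{sym} is at most $\|\sup_H|\phi_H(e)|\|_\omega$, with $e$ uniform.

Fix $X$ and $X'$. Every coin probability is determined by the sign of an expression $(\eta+\sum_h\pm x_h)\tr AD$. Each covariate in it is either a pinned value or one of the $2r$ fixed points. There are at most $(Cm)^{\ell}$ such expressions. They are polynomials of degree at most three in $\eta$, $A$ and the pinned values, which comprise at most $p^2+3p$ real variables. By \cite{pollack}, $n\ge v$ polynomials of bounded degree in $v$ variables realize at most $(Cn)^v$ sign patterns, zeros included. There are also at most $\ell^2$ choices of slots. So the number of distinct functions $\phi_H$ is at most $\exp(\omega)$.

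Each $\phi_H$ has mean zero in $e$. The moment inequality of \cite[Theorem 2]{bblm} gives
\[
\|\phi_H\|_\omega\le C\sqrt\omega\,\Big\|\Big(\sum_{j\in R}\{\phi_H(e)-\phi_H(e^{(j)})\}^2\Big)^{1/2}\Big\|_\omega ,
\]
where $e^{(j)}$ has its $j$th sign reversed and the norms are over $e$.

Changing the covariate of $j$ affects only the fillings that use $j$. These form a fraction at most $\ell/r$ of all fillings. Given the slot of $j$, their average is $U_{R\setminus\{j\}}H'$ for some $H'\in\mathcal H^+$. So $U_RH$ changes by at most
\[
\frac{2\ell}r\Big(\sup_{\mathcal H^+}|U_RH'|+\frac{2\ell}r\Big).
\]
Now bound $\sup_H|\phi_H|^\omega$ by the sum over the distinct functions, average over $X$ and $X'$, and take the $\omega$th root. This proves \eqref{sym}.

All our functions are bounded by one. Hence \eqref{sym} bounds the fluctuations over $\mathcal H_1^+$ and $\mathcal H_2$ by $C\alpha_r$. Together with \eqref{mean1}, this yields $\|\sup_{\mathcal H_1^+}|U_RH|\|_\omega\le C\alpha_r$. A second application of \eqref{sym} and \eqref{mean1} gives
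\[
\Big\|\sup_{\mathcal H_1}|U_RH|\Big\|_\omega\le C\alpha_r^2 .
\]
By Markov's inequality, these bounds hold with a larger constant except with probability $C\exp(-\omega)$. Note that $\alpha_r=o(\ell^2/\sqrt r)$.

\emph{Step 4: the actual process.} The sets $R_t$ are uniformly distributed and independent of the covariates. Consider the event that, for all $t$ with $r\ge r_0$, the set $R_t$ has the frequencies required in Step 1, satisfies the bounds of Step 3, and gives the next vector $D$ a second moment matrix at least $cI$. By Step 3 and Hoeffding's inequalities, it fails with probability at most $m^{-20}$. We keep those arrays for which the conditional probability of failure is at most $m^{-10}$. They have probability at least $1-m^{-10}$.

Fix such an array and a matrix $A$. The drift \eqref{drift} holds for the actual process until the second moment condition first fails. So the mean of $L(\eta_t)$, restricted to no earlier failure, is at most $C$. Markov's inequality and a union bound give the claim about $\|\eta_t\|$.

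Finally, the conditional means in \eqref{one} and \eqref{two} equal $U_{R_t\setminus\{j\}}H$ and $U_{R_t\setminus\{i,j\}}H$, for members of $\mathcal H_1$ and $\mathcal H_2$ respectively. The bounds above are uniform in $\eta$, $A$ and the pinned values, so they apply although these depend on the covariates. With \eqref{mean2}, this proves the lemma.
\end{proof}

The typical arrays are those of Lemma~\ref{forget}, with one further restriction made in the proof of Theorem~\ref{th3}.

From now on we rescale $F$ so that $s=1$. Extend each $f_i$ multilinearly to $[-1,1]^m$. The extension and its partial derivatives are bounded by $b_i$, and $F(0)=\theta$. Let $z^t$ agree with $T$ on the clusters in the first $t$ slots and vanish elsewhere. Define
\[
w^t_j=1\{z^t_j=0\}\,\partial_jF(z^t),\qquad
\Gamma_t=\frac{\|w^t\|^2}{1-t/m}+\frac{(w^t)\tr Kw^t}{m(1-t/m)^2}.
\]
The vector $w^t$ is supported on $R_t$, and $|w^t_j|\le a_j$. So $\|w^t\|^2$ is at most one and has mean at most $1-t/m$. Also, $(\sum_j|w_j^t|)^2\le r\|w^t\|^2$. Therefore
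\begin{equation}\label{crude}
\big\|\,\|w^t\|^2\big\|_2\le(1-t/m)^{1/2},\qquad \|\Gamma_t\|_2\le C(1-t/m)^{-1/2}.
\end{equation}
Let $n_0$ be the largest integer with $m-n_0\ell\ge r_0$.

\begin{lemma}\label{mart}
We have $F(T)-\theta=M+E_1+E_2$, where $\|E_1\|_2+\|E_2\|_1\le Cm^{-c}$, and $E_2=0$ if $F$ is linear. The term $M$ is a sum of martingale differences whose fourth moments sum to at most $C(\delta^2+m^{-c})$. The sum $\langle M\rangle$ of their conditional variances satisfies
\[
\Big\|\langle M\rangle-\frac{\ell-k}m\sum_{0\le n<n_0}\Gamma_{n\ell}\Big\|_2\le Cm^{-c}.
\]
\end{lemma}

\begin{proof}
We use Bernstein's blocking method. For $0\le n<n_0$, call $(n\ell,n\ell+k]$ a short segment and $(n\ell+k,(n+1)\ell]$ a long segment.

Assigning cluster $j$ in slot $t'$ changes $F$ by $T_j\partial_jF(z^{t'-1})$. Since $\|a_{J_{t'}}\|_2=m^{-1/2}$, the first short segment and the slots after $n_0\ell$ contribute at most $Cr_0/\sqrt m$ in $L^2$.

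Every other segment ends at a slot $t+\ell$ with $t\ge0$ even, and lies in $(t+k,t+\ell]$. We call $t$ its anchor, and replace its contribution by
\[
\xi=\sum_{t'\text{ in the segment}}T_{J_{t'}}\,w^t_{J_{t'}} .
\]
Let $E_2$ be the total error of these replacements. Assigning $j'$ changes $\partial_jF$ by at most $a_{jj'}=\sum_{i:\,j,j'\in S_i}b_i$, and $\sum_{j\ne j'}a_{jj'}\le\sum_ja_j\le\sqrt m$. The probability that $j'$ is among the $\ell$ slots before $j$ is at most $\ell/(m-1)$. Hence $\|E_2\|_1\le C\ell/\sqrt m$.

Since $|\xi|\le\ell$, the exceptional event of Lemma~\ref{forget} contributes $O(1/m)$ to the remaining estimates. Outside it, \eqref{one} gives
\[
|\E[\xi\mid\F_t]|\le\ell\cdot\frac{\sum_j|w_j^t|}{r}\cdot\frac{\ell^4}r\le\ell^5r^{-3/2}.
\]
The anchors of each kind of segment are $\ell$ apart. So these bounds sum to at most $C\ell^4/\sqrt{r_0}\le Cm^{-c}$.

After centering, the short segments form one martingale difference sequence and the long segments form another. A short segment has $\E\xi^2\le k^2/m$, so the first martingale has variance at most $k^2/\ell=k^{-2}$. We let $M$ be the second martingale and put all the other terms in $E_1$.

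For a long segment, expand $\E(\sum_{t'}a_{J_{t'}})^4$. The terms in which all four slots agree contribute at most $\ell\delta^2/m$. Each other term is at most $Cm^{-3/2}$, because the average of $a_j$ is at most $m^{-1/2}$ and the averages of $a_j^2$ and $a_j^3$ are at most $m^{-1}$. Summing over the segments gives $\delta^2+C\ell^3/\sqrt m$. Centering costs only a constant factor.

Finally, \eqref{two} shows that a long segment satisfies
\[
\E[\xi^2\mid\F_t]=\frac{\ell-k}r\|w^t\|^2+\frac{2}{r(r-1)}\sum_{i\ne j}w_i^tw_j^t\sum_{k<h<h'\le\ell}\Big\{\gamma_{h,h'}(X_i,X_j)+O\Big(\frac{\ell^2}{\sqrt r}\Big)\Big\}.
\]
By \eqref{kernel} and the geometric decay of $\gamma$,
\[
\sum_{k<h<h'\le\ell}\{\gamma_{h,h'}(x,x')+\gamma_{h,h'}(x',x)\}=(\ell-k)K(x,x')+O(1).
\]
As $\ell^4\le\sqrt r$, it follows that
\[
\E[\xi^2\mid\F_t]=\frac{\ell-k}m\Gamma_t+O(\|w^t\|^2/r).
\]
By \eqref{crude}, the errors sum to $O(1/\ell)$ in $L^2$. The squared conditional means are negligible by the bound above.
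\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Apply Lemma~\ref{mart} to $F=g\tr T$ for a unit vector $g$, with $a_j=|g_j|$. Then $w^t$ is the restriction of $g$ to $R_t$. Since $K$ has zero diagonal,
\[
\E\Gamma_t=1+\frac{m(r-1)}{r(m-1)}\cdot\frac{g\tr Kg}{m}.
\]
Hence $\E M^2=1+g\tr Kg/m+O(m^{-c})$. As $E_2=0$, the same holds for $g\tr\Omega g=\E F^2$, uniformly in $g$. Finally, $\|K/m\|\le C$ because the entries of $K$ are bounded.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

It remains to show that $\langle M\rangle$ concentrates. Let $\mu_u$ be the product law under which each coordinate equals $1$, $-1$ or $0$ with probabilities $u/2$, $u/2$ and $1-u$. Thus $\mu_1$ is CRC.

\begin{lemma}\label{local}
For every set $S$ of clusters and every $t$, the law of $(z_j^t)_{j\in S}$ is within $C|S|m^{-1/3}$ of $\mu_{t/m}$ in total variation.
\end{lemma}

\begin{proof}
Condition on the slots of the members of $S$. Except with probability $C(|S|^2\ell+|S|r_0)/m$, they are more than $2\ell$ apart and more than $r_0$ from both ends.

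For $j\in S$, take an even $t'$ that precedes its slot by $k+1$ or $k+2$. The assignments of the earlier members of $S$ are $\F_{t'}$-measurable. Conditioning on the slots of the later members only excludes them from the next $\ell$ slots. This changes the mean in \eqref{one} by at most $C\ell|S|/r$, where $r=m-t'$. So, outside the exceptional event of Lemma~\ref{forget}, the conditional mean of $T_j$ is at most $C|S|\ell^4/r$ in absolute value.

Couple these signs one at a time with independent fair signs, and average over the slots. The total error is at most
\[
C(|S|^2\ell^4\log m+|S|r_0)/m\le C|S|^2m^{-2/3}.
\]
The slots themselves are within $|S|^2/m$ of being independent. Since total variation is at most one, we may replace the bound by its square root.
\end{proof}

\begin{lemma}\label{pair}
Let $G(z)$ be a sum of terms indexed by $(j,j',i,i')$ with $j\in S_i$ and $j'\in S_{i'}$. Suppose that each term depends only on the coordinates in $S_i\cup S_{i'}$ and is bounded by $C(1\{j=j'\}+1/m)b_ib_{i'}$. Then
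\[
\|G(z^t)-\mu_{t/m}(G)\|_2\le C(\delta+m^{-1/6}).
\]
\end{lemma}

\begin{proof}
Denote a term by $\iota$, its bound by $\beta_\iota$, and its set of coordinates by $B_\iota$. The definition of $a_j$ gives
\[
\sum_\iota\beta_\iota|B_\iota|\le C\Big\{\sum_ja_j^2+\frac1m\Big(\sum_ja_j\Big)^2\Big\}\le C,
\]
and, for every cluster $v$,
\[
\sum_{\iota:\,v\in B_\iota}\beta_\iota\le C\sum_{i:\,v\in S_i}b_i\sum_{j\in S_i}\Big(a_j+\frac1m\sum_{j'}a_{j'}\Big)\le C\delta a_v .
\]
Under the product law, terms with disjoint sets are independent. So the variance under that law is at most $\sum_v(C\delta a_v)^2=C^2\delta^2$.

Now center each term at its product mean and expand the square. By Lemma~\ref{local}, passing to the law of $z^t$ changes the contribution of a pair $\iota,\iota'$ by at most $C\beta_\iota\beta_{\iota'}(|B_\iota|+|B_{\iota'}|)m^{-1/3}$. These changes sum to at most $Cm^{-1/3}$.
\end{proof}

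\begin{proof}[Proof of Theorem \ref{th2}]
Since $\delta\ge m^{-1/2}$, any negative power of $m$ is bounded by a positive power of $\delta$. Write
\[
F(z)=\sum_R\hat F_R\prod_{j\in R}z_j,\qquad
v(u)=\sum_{R\ne\emptyset}u^{|R|}\hat F_R^2 .
\]
Then $v(1)=V_0$. The derivative $v'$ is increasing, and $v'(1)=\sum_j\E_0(\partial_jF)^2\le1$.

Under $\mu_u$, the vector $w$ has mean $(1-u)g$, and $\|w\|^2$ has mean $(1-u)v'(u)$. Counting overlapping terms also gives
\begin{equation}\label{overlap}
\sum_{j,j'}|\cov(w_j,w_{j'})|\le\sum_{i\sim i'}|S_i|b_i\,|S_{i'}|b_{i'}\le\sum_ja_j^2=1 .
\end{equation}
So $w\tr Kw/m$ has mean $(1-u)^2g\tr Kg/m+O(1/m)$.

Lemma~\ref{pair} applies to both $\|w\|^2$ and $w\tr Kw/m$. With $u=t/m$ and \eqref{crude}, we obtain
\[
\Big\|\Gamma_t-v'(u)-\frac{g\tr Kg}m\Big\|_2
\le C\min\Big\{\frac{\delta^{1/3}}{(1-u)^2},\ \frac1{(1-u)^{1/2}}\Big\}
\le\frac{C\delta^{1/12}}{(1-u)^{7/8}} .
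\]
The last bound is integrable in $u$. Sum over $t=n\ell$, and compare the Riemann sum of the bounded monotone function $v'$ with its integral. By Lemma~\ref{mart} and Theorem~\ref{th1},
\[
\|\langle M\rangle-\sigma^2\|_2\le C\delta^c .
\]

For martingale differences $\xi_n$ whose conditional variances sum to $V$, Haeusler \cite{haeusler} proves that the Kolmogorov distance from $\sum\xi_n$ to $N(0,1)$ is at most $C\{\sum E\xi_n^4+E(V-1)^2\}^{1/5}$. For $M/\sigma$, this is at most $C\sigma^{-4/5}\delta^c$. By Markov's inequality, adding $(E_1+E_2)/\sigma$ increases the distance by at most $C(m^{-c}/\sigma)^{1/2}$. Since $\sigma\le C$, both terms are at most $C\delta^c/\sigma$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

The identity follows from the definition of $\sigma^2$. We have $\|g\|^2\le V_0$ and $\Omega\succeq0$. Also $\|\Omega\|\ge1$, since $\Omega$ has unit diagonal. These facts give both inequalities. The lower bound is attained by $F=g\tr T$ with $g$ a leading eigenvector of $\Omega$.

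If $g_j=\beta\tr X_j$, then $g\tr\Omega g=\E(\beta\tr\eta_m)^2\le C\|\beta\|^2r_0^2$ by Lemma~\ref{forget}. The second moment condition in Step 4 of that lemma, at $t=0$, gives $\|g\|^2\ge cm\|\beta\|^2$. The ratio is $O(m^{-1/3})$. \qed

\subsection{Proof of Theorem \ref{th3}}

Here $E$, $\var$ and $\cov$ refer to the stationary ideal run with law $\bar P$. Put $\rho(x)=E\sgn(x-X)$, $\mu=EX$ and $\beta=\cov(X,\rho(X))$. Then $E\rho(X)=0$ and $\beta=E|X-X'|/2\ge c$.

Let $f$ be bounded and measurable, and let $x_h$ be the covariate in slot $h$. By \eqref{kernel},
\begin{equation}\label{lrv}
\lim_{n\to\infty}\frac1{2n}E\Big(\sum_{h\le2n}\zeta_hf(x_h)\Big)^2=Ef(X)^2+E\,K(X,X')f(X)f(X').
\end{equation}

We compute the limit in a second way. Put $\tilde f(x)=f(x)-xE[f(X)\rho(X)]/\beta$, so that $E[\tilde f(X)\rho(X)]=0$. Replacing $f$ by $\tilde f$ changes the sum by a multiple of $\eta_{2n}-\eta_0$, which is bounded in $L^2$. Given the past, the contribution of one pair to the new sum has mean
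\[
-(2q-1)\sgn(\eta)\,E\big[\sgn(X-X')\{\tilde f(X)-\tilde f(X')\}\big]
=-2(2q-1)\sgn(\eta)\,E[\tilde f(X)\rho(X)]=0 .
\]
Its second moment is $2\var\tilde f(X)$. Hence the limit in \eqref{lrv} is $\var\tilde f(X)$. By polarization, for $\bar P\otimes\bar P$-almost every $(x,x')$,
\[
K(x,x')=-1-\frac{(x-\mu)\rho(x')+(x'-\mu)\rho(x)}{\beta}+\frac{\var(X)\rho(x)\rho(x')}{\beta^2}.
\]
The kernel does not depend on $A$ when $p=1$. For $i\ne j$, the law of $(X_i,X_j)$ is absolutely continuous with respect to $\bar P\otimes\bar P$, so the formula holds almost surely at all these points.

In terms of the vectors $x$ and $\rho$ in the theorem,
\[
\Psi\tr\Psi=I-\frac{\mathbf 1\mathbf 1\tr}m-\frac{x\rho\tr+\rho x\tr}{\rho\tr x}+\frac{\|x\|^2\rho\rho\tr}{(\rho\tr x)^2}.
\]
Apply the Dvoretzky--Kiefer--Wolfowitz inequality to each of the finitely many laws. Except with probability at most $m^{-10}$, the empirical distribution function is uniformly within $m^{-1/3}$ of that of $\bar P$. We include this event, and the almost sure identity above, in the definition of a typical array.

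The off-diagonal entries of $m(\Psi\tr\Psi-I)-K$ are then $O(m^{-1/3})$, and the diagonal entries are $O(1)$. The first claim follows from Theorem~\ref{th1}. The map $\Psi$ annihilates $\mathbf 1$. On $\mathbf 1^\perp$ it is the projection onto $\rho^\perp$ along $x$, whose norm is $\|x\|\|\rho\|/\rho\tr x$. This gives the second claim. \qed

\subsection{Proof of Theorem \ref{th4}}

The first inequality follows from $\tilde\Omega\preceq\Omega$, $\tilde\Omega\preceq(1+1/\log m)I$ and $\|g\|^2\le V_0$.

Take $s=1$, so that $\|g\|,\|\hat g\|\le1$, and put $e=\hat g-g$. Then $\E_0e=0$. The count in \eqref{overlap} and Lemma~\ref{local} give
\[
\sum_{j,j'}|\E e_je_{j'}|\le1+Cm^{-1/3}\Big(\sum_ja_j\Big)^2\le Cm^{2/3}.
\]
The entries of $K^2/m^2$ are $O(1/m)$, so $\E\|Ke/m\|^2\le Cm^{-1/3}$. By Theorem~\ref{th1},
\begin{equation}\label{ghat}
\|(\Omega-I)e\|=O_p(m^{-c}),\qquad
\|\Pi e\|\le\log m\,\|(\Omega-I)e\|=O_p(m^{-c}\log m).
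\end{equation}

The matrix $K/m$ has bounded Frobenius norm. Weyl's inequality and Theorem~\ref{th1} therefore show that $\Pi$ has rank $O(\log^2m)$. Hence $\E\|\Pi T\|^2=\operatorname{trace}(\Pi\Omega)=O(\log^2m)$, and $e\tr\Pi T=o_p(1)$. It thus suffices to study $F'=F-g\tr\Pi T$.

We can write $\Pi g=(\Omega-I)y$ with $\|y\|\le\log m$. By Theorem~\ref{th1}, every coordinate of $\Pi g$ is $O(m^{-c}\log m)$. So $F'$ is a local sum with scale $s'\in[1,2]$ and ratio $\delta'\to0$. Its mean under CRC is $\theta$, its linear coefficient is $(I-\Pi)g$, and its higher coefficients are those of $F$. Its variance in Theorem~\ref{th2} is therefore $\tilde\sigma^2$. This proves normality.

Assign each pair $i\sim i'$ to one cluster $j=j'$ in $S_i\cap S_{i'}$. Lemma~\ref{pair}, with $t=m$, then gives $\hat V=\E_0\hat V+o_p(1)$. Since $\tilde\Omega-I=(\Omega-I)-\Omega\Pi$, \eqref{ghat} gives $\|(\tilde\Omega-I)e\|=o_p(1)$. Consequently,
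\[
\hat V+\hat g\tr(\tilde\Omega-I)\hat g=\tilde\sigma^2+(\E_0\hat V-V_0)+o_p(1).
\]
The coverage statements follow. The same argument applies with $\Pi=0$. \qed

\subsection{Proof of Proposition \ref{prop}}

Let $H$ be the sum of $T_j$ over the clusters with covariates in $\{v_1,v_2,v_3\}$, so that CAE equals $2H/m$. Let $\mathcal E$ be the event that the exceptional cluster occupies one of the first $\epsilon m/50$ slots, and let $\zeta$ be its assignment. We show that $\E[\zeta H\mid\mathcal E]\ge cm$. Since $|H|\le m$ and $\Pp(\mathcal E)\to\epsilon/50$, this proves inconsistency.

By symmetry, we may take $\zeta=1$. Put $x_*=t_*v_1$. After the exceptional pair, $\eta$ stays in $x_*+\mathbb Zv_1+\mathbb Zv_2$. Call the seven points $x_*$ and $x_*\pm v_i$ the \emph{core}. Call a pair \emph{active} if its two covariates differ. Inactive pairs change neither $\eta$ nor $H$.

The matrix $A$ tends to a multiple of the identity. Except with probability $o(m^{-2})$, the frequencies among the remaining clusters stay within $o(1)$ of their limits until the last $\sqrt m$ slots. Those slots contribute $o(m)$, and we ignore them. Put $\epsilon'=\epsilon+1-q$.

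From a core point, an active pair acts as follows, up to an error $O(\epsilon')+o(1)$ in total variation. It consists of $0$ and a uniformly chosen $v_i$, and $v_i$ receives the sign $-\sgn(\eta\tr v_i)$. Let $\psi$ take the values below on the core and vanish elsewhere.
\begin{center}
\begin{tabular}{cclc}
\hline
State & Mean change in $H$ & Next state (probability) & $\psi$\\
\hline
$x_*$ & $1/3$ & some $x_*+v$ ($2/3$), \ $x_*-v_1$ ($1/3$) & $0$\\
$x_*+v_i$ & $1/3$ & some $x_*-v$ ($2/3$), \ $x_*$ ($1/3$) & $-1/10$\\
$x_*-v_i$ & $-1/3$ & some $x_*+v$ ($2/3$), \ $x_*$ ($1/3$) & $-1/2$\\
\hline
\end{tabular}
\end{center}
In each row, the mean change in $H+\psi(\eta)$ is $1/10$. Outside the core, the change is at least $-2$.

It remains to bound the time spent outside the core. There we have $\|\eta\|\ge\sqrt3-1/10$. Moreover, $\frac13\sum_i|\eta\tr v_i|\ge\|\eta\|/\sqrt3$ for every $\eta$. For small $\epsilon'$ and large $m$, an active pair outside the core therefore changes $\|\eta\|^2$ by at most $-1/2$ on average.

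An active pair leaves the core with probability $O(\epsilon')+o(1)$ and lands at bounded distance. By optional stopping, each such excursion lasts $O(1)$ active pairs on average, with an absolute constant. By \eqref{drift}, the initial wait to reach the core also has mean bounded in $m$.

The expected number of active pairs after the exceptional one is at least $\epsilon m$, and a fraction $O(\epsilon')+o(1)$ of them start outside the core. For small $\epsilon'$, their expected contribution to $H$ is at least $\epsilon m/20$. The earlier slots contribute at most $\epsilon m/50+1$ in absolute value. Hence $\E[\zeta H\mid\mathcal E]\ge\epsilon m/40$ for large $m$. \qed

\end{document}
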